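\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,bm}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Proof of the Kang--Ulukus Outer Bound for the Multi-Terminal Rate-Distortion Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang and Ulukus gave a single-letter outer bound for the rate-distortion region of two separately encoded finite-alphabet memoryless sources, in which the auxiliary random variables obey four singular value constraints. Their proof goes through an $n$-letter bound, a spectral data processing inequality and the spectra of Kronecker powers. We give a proof that uses none of these. Starting from Shannon's converse for one encoder, we let a biased coin choose which auxiliary variable carries the reconstruction, and make the other one constant. The singular value constraints then hold automatically. It also follows that the bound is exactly the cooperative bound. Finally, we give a short proof of the refinement that adds the Markov chain constraints of Tung and Housewright. We prove this refinement for each code, and hence for the rate region up to an arbitrarily small slack in rates and distortions.
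\end{abstract}

\section{The Multi-Terminal Rate-Distortion Problem}
Wyner and Ziv \cite{WZ} determined the rate needed for lossy compression when the decoder sees a correlated source. If that second source must also be compressed and reproduced, one arrives at the multi-terminal rate-distortion problem. Its classical inner and outer bounds are due to Tung \cite{Tung} and Housewright \cite{House}; see also Berger \cite{Berger}. The outer bound was later sharpened by Wagner and Anantharam \cite{WA}, and a bound based on singular values was introduced by Kang and Ulukus \cite{KU06,KU11}. Our subject is the main theorem of \cite{KU06}.

Let $S_i=(U_i,V_i)$, $i\ge1$, be independent copies of a pair $S=(U,V)$ with law $p(u,v)$ on a finite alphabet. Reconstructions $\hat S=(\hat U,\hat V)$ also take values in a finite alphabet, and are judged by
\begin{equation}
\mathbf d(S,\hat S)\triangleq\big(d_1(U,\hat U),\,d_2(V,\hat V)\big)
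\end{equation}
where $d_1,d_2$ take values in $[0,\infty)$. A code of length $n$ consists of messages $W=f_1(U^n)$ and $Z=f_2(V^n)$, with at most $M_1$ and $M_2$ values respectively, and an output $\hat S^n=g(W,Z)$. Its rate pair and distortion pair are
\begin{equation}
\mathbf r\triangleq\frac1n(\log M_1,\log M_2),\quad
\bm\Delta\triangleq\frac1n\sum_{i=1}^nE\,\mathbf d(S_i,\hat S_i)
\end{equation}
Logarithms are to base $2$, vectors are compared entrywise, and $\bm\epsilon\triangleq(\epsilon,\epsilon)$. The region $\mathcal R(\mathbf D)$ consists of the pairs $\mathbf R=(R_1,R_2)$ such that, for every $\epsilon>0$, some code has $\mathbf r\le\mathbf R+\bm\epsilon$ and $\bm\Delta\le\mathbf D+\bm\epsilon$.

Following \cite{KU06}, we describe a bound by its feasible set $\mathcal S$ of test channels $p(x_1,x_2|u,v)$. Let $\mathcal F(\mathcal S,\mathbf D)$ be the set of $\mathbf R$ for which there are discrete random variables $Q,X_1,X_2$, with $Q$ independent of $S$, such that:
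\begin{enumerate}
\item For each $q$, the channel $p(x_1,x_2|u,v,q)$ lies in $\mathcal S$.
\item The rates obey
\begin{align}
R_1&\ge I(S;X_1|X_2,Q)\label{r1}\\
R_2&\ge I(S;X_2|X_1,Q)\label{r2}\\
R_1+R_2&\ge I(S;X_1,X_2|Q)\label{r12}
\end{align}
\item Some function $\hat S$ of $(X_1,X_2,Q)$ has $E\,\mathbf d(S,\hat S)\le\mathbf D$.
\end{enumerate}
The outer bound of Tung and Housewright is $\mathcal R_{\mathrm{out},1}(\mathbf D)=\mathcal F(\mathcal S_{\mathrm{out},1},\mathbf D)$, where $\mathcal S_{\mathrm{out},1}$ is defined by the two chains
\begin{equation}
X_1\to U\to V,\qquad U\to V\to X_2\label{short}
\end{equation}
Kang and Ulukus first derive an $n$-letter bound $\mathcal R_{\mathrm{out},2}(\mathbf D)$, whose feasible set comes from the chain $X_1\to U^n\to V^n\to X_2$. They then relax this chain to a set $\mathcal S_{\mathrm{out},3}$ of singular value constraints, recalled in Section~\ref{sec:main}. Their main result \cite[Theorem~7]{KU06} is
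\begin{equation}
\mathcal R(\mathbf D)\subseteq\mathcal R_{\mathrm{out},3}(\mathbf D)\triangleq\mathcal F(\mathcal S_{\mathrm{out},3},\mathbf D)
\end{equation}
The relaxation rests on a data processing inequality for singular values and on the spectrum of a Kronecker power, both applied to several conditional laws. The long version \cite{KU11} develops the same tools.

We bypass all of these steps by observing that $\mathcal S_{\mathrm{out},3}$ contains every channel with one constant output, and that such channels suffice. Sections~\ref{sec:co} and~\ref{sec:main} contain the whole proof. We have not found this argument, or the resulting evaluation of $\mathcal R_{\mathrm{out},3}(\mathbf D)$, in earlier work. Section~\ref{sec:markov}, which is independent of that proof, treats the bound with feasible set $\mathcal S_{\mathrm{out},1}\cap\mathcal S_{\mathrm{out},3}$ proposed in a closing remark of \cite{KU06}.

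\section{The Cooperative Outer Bound}\label{sec:co}
Let $\mathcal R_{\mathrm{co}}(\mathbf D)$ be the set of $\mathbf R\ge\mathbf 0$ for which some channel $p(\hat s|s)$ satisfies
\begin{equation}
I(S;\hat S)\le R_1+R_2,\qquad E\,\mathbf d(S,\hat S)\le\mathbf D\label{co}
\end{equation}
The next lemma is Shannon's converse \cite{Shannon} for an encoder that sees both sources. In our setting it is known as the cooperative bound; see, e.g., \cite{Courtade}. We include its standard proof.

\begin{Lem}\label{lem:co}
$\mathcal R(\mathbf D)\subseteq\mathcal R_{\mathrm{co}}(\mathbf D)$.
\end{Lem}
\begin{IEEEproof}
Let $\mathbf R\in\mathcal R(\mathbf D)$. Codes have nonnegative rates, so $\mathbf R\ge\mathbf 0$. Take a code with slack $\epsilon$, and let $T$ be uniform on $\{1,\dots,n\}$ and independent of $S^n$. Then $S_T$ has law $p$, $E\,\mathbf d(S_T,\hat S_T)\le\mathbf D+\bm\epsilon$, and
\begin{align}
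n(R_1+R_2+2\epsilon)&\overset{1)}{\ge}I(S^n;\hat S^n)\nonumber\\
&\overset{2)}{=}nH(S)-nH(S_T|\hat S^n,S^{T-1},T)\nonumber\\
&\overset{3)}{\ge}nI(S_T;\hat S_T)
\end{align}
where 1) holds because $\hat S^n$ takes at most $M_1M_2$ values, 2) is the chain rule, and 3) holds because $\hat S_T$ is a function of $(\hat S^n,T)$. The laws of $(S_T,\hat S_T)$ lie in a fixed finite-dimensional simplex, on which information and distortion are continuous. Any limit point of these laws as $\epsilon\to0$ therefore satisfies (\ref{co}).
\end{IEEEproof}

\section{The Single-letter Outer Bound}\label{sec:main}
Write $P_{XY}$ for the matrix of the joint law of $(X,Y)$, and $P_X,P_Y$ for the diagonal matrices of its marginals. As in \cite{KU06}, put
\begin{equation}
\tilde P_{XY}\triangleq P_X^{-\frac12}P_{XY}P_Y^{-\frac12}
\end{equation}
and define $\tilde P_{XY|z}$ in the same way from the conditional law given $z$. Symbols and conditioning events of probability zero are omitted. Let $\lambda_1\ge\lambda_2\ge\cdots$ denote singular values, with $\lambda_i=0$ beyond the rank. The set $\mathcal S_{\mathrm{out},3}$ consists of the channels such that, for all $i\ge2$ and all $u,v$,
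\begin{align}
\lambda_i(\tilde P_{X_1X_2})&\le\lambda_2(\tilde P_{UV})\label{c1}\\
\lambda_i(\tilde P_{X_1X_2|u})&\le\lambda_2(\tilde P_{UV})\label{c2}\\
\lambda_i(\tilde P_{X_1X_2|v})&\le\lambda_2(\tilde P_{UV})\label{c3}\\
\lambda_i(\tilde P_{X_1X_2|uv})&\le\lambda_2(\tilde P_{UV})\label{c4}
\end{align}
No Markov chain is imposed. The statement in \cite{KU06} also allows the choice of an integer $n$ with $Q$ independent of $(U^n,V^n)$; we may take $n=1$.

We can now prove the theorem of Kang and Ulukus, and evaluate their bound at the same time.

\begin{Theo}\label{thm:main}
For every finite-alphabet memoryless source and every $\mathbf D$,
\begin{equation}
\mathcal R(\mathbf D)\subseteq\mathcal R_{\mathrm{out},3}(\mathbf D)=\mathcal R_{\mathrm{co}}(\mathbf D)
\end{equation}
\end{Theo}
\begin{IEEEproof}
Let $\mathbf R\in\mathcal R_{\mathrm{co}}(\mathbf D)$, with $\hat S$ as in (\ref{co}). Write $R_j=\alpha_j(R_1+R_2)$, where $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2=1$. Let $Q$ be independent of $(S,\hat S)$ with $\Pr(Q=j)=\alpha_j$. Fix a reconstruction symbol $\hat s_0$ and set
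\begin{equation}
(X_1,X_2)\triangleq\begin{cases}(\hat S,\hat s_0)&\text{if }Q=1\\(\hat s_0,\hat S)&\text{if }Q=2\end{cases}
\end{equation}
We check the three conditions that define $\mathcal F$.
\begin{enumerate}
\item Given $Q=q$, one of $X_1,X_2$ is constant, and it stays constant under further conditioning. Each matrix on the left of (\ref{c1})--(\ref{c4}) thus has rank one, so these left sides are zero.
\item The right sides of (\ref{r1})--(\ref{r12}) equal $\alpha_1I(S;\hat S)$, $\alpha_2I(S;\hat S)$ and $I(S;\hat S)$. By (\ref{co}), they are at most $R_1$, $R_2$ and $R_1+R_2$.
\item The function $X_Q=\hat S$ meets the distortion constraint.
\end{enumerate}
Hence $\mathcal R_{\mathrm{co}}(\mathbf D)\subseteq\mathcal R_{\mathrm{out},3}(\mathbf D)$. With Lemma~\ref{lem:co}, this proves the outer bound.

For the equality, let $\mathcal S$ be any feasible set and let $\mathbf R\in\mathcal F(\mathcal S,\mathbf D)$. Then $\mathbf R\ge\mathbf 0$ and, as $Q$ is independent of $S$,
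\begin{equation}
R_1+R_2\ge I(S;X_1,X_2,Q)\ge I(S;\hat S)
\end{equation}
Thus $\mathcal F(\mathcal S,\mathbf D)\subseteq\mathcal R_{\mathrm{co}}(\mathbf D)$.
\end{IEEEproof}

Since $\mathcal S$ was arbitrary in the last step, we recover the inclusion $\mathcal R_{\mathrm{out},2}(\mathbf D)\subseteq\mathcal R_{\mathrm{out},3}(\mathbf D)$ of \cite{KU06}, and we also obtain
\begin{equation}
\mathcal R_{\mathrm{out},1}(\mathbf D)\subseteq\mathcal R_{\mathrm{out},3}(\mathbf D)\label{compare}
\end{equation}
On their own, then, the singular value constraints never improve on the bound of Tung and Housewright.

The inclusion (\ref{compare}) can be strict. Take Hamming distortions, $\mathbf D=\mathbf 0$, and a source with $H(V|U)>0$. Theorem~\ref{thm:main} puts $(H(S),0)$ in $\mathcal R_{\mathrm{out},3}(\mathbf 0)$. For a point of $\mathcal R_{\mathrm{out},1}(\mathbf 0)$, however, $S$ is a function of $(X_1,X_2,Q)$, so (\ref{r2}) and (\ref{short}) give
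\begin{equation}
R_2\ge H(S|X_1,Q)\ge H(V|U,X_1,Q)=H(V|U)>0
\end{equation}
In particular, $\mathcal S_{\mathrm{out},3}\not\subseteq\mathcal S_{\mathrm{out},1}$ for such sources. Whether this inclusion holds was left undecided in \cite{KU06}.

\section{The Bound with Markov Chain Constraints}\label{sec:markov}
The channels used above need not satisfy (\ref{short}), so the feasible set $\mathcal S_{\mathrm{out},1}\cap\mathcal S_{\mathrm{out},3}$ calls for a separate argument. We use the messages themselves as $X_1,X_2$, and put the past of both sources into $Q$. Each rate constraint then becomes one application of the chain rule. Conditioning on a common past is a familiar device; a more general form appears in \cite[Theorem~1]{WA}.

For finite-valued $X,Y$, the number $\lambda_2(\tilde P_{XY})$ is their maximal correlation \cite{Wit}. Equivalently, it is the least $\rho\ge0$ such that
\begin{equation}
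2\Cov(F,G)\le\rho\,(\Var F+\Var G)\label{cov}
\end{equation}
for all real functions $F=\phi(X)$ and $G=\psi(Y)$. To see this, put $a=P_X^{1/2}\phi$ and $b=P_Y^{1/2}\psi$. Then $E[FG]=a^T\tilde P_{XY}b$, $E[F^2]=\|a\|^2$ and $E[G^2]=\|b\|^2$, so $\lambda_1\le1$ by Cauchy--Schwarz. The constant functions give a pair of singular vectors with value $1$, and the mean-zero functions give their orthogonal complements. On these complements the norm of $\tilde P_{XY}$ is $\lambda_2$, as claimed.

The following lemma is due to Witsenhausen \cite{Wit}. The proof is Kumar's conditioning argument \cite{Kumar}, as presented in \cite[Theorem~1]{EG}, written in the additive form (\ref{cov}).

\begin{Lem}[\cite{Wit}]\label{lem:wit}
Let $(A_j,B_j)$, $1\le j\le m$, be independent finite-valued pairs with $\lambda_2(\tilde P_{A_jB_j})\le\rho$. If $X$ is a function of $A^m$ and $Y$ is a function of $B^m$, then $\lambda_2(\tilde P_{XY})\le\rho$.
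\end{Lem}
\begin{IEEEproof}
We prove (\ref{cov}) for all $F=\phi(A^m)$ and $G=\psi(B^m)$ by induction on $m$. The case $m=1$ is the hypothesis. For $m>1$, let $C=(A^{m-1},B^{m-1})$. Conditioning on $C$ leaves the law of $(A_m,B_m)$ unchanged, so
\begin{equation}
2\Cov(F,G|C)\le\rho\,\big(\Var(F|C)+\Var(G|C)\big)\label{inner}
\end{equation}
Also, $\bar F=E[F|C]$ depends only on $A^{m-1}$, and $\bar G=E[G|C]$ only on $B^{m-1}$. By induction, (\ref{cov}) holds for $\bar F,\bar G$. Adding this inequality to the expectation of (\ref{inner}) gives (\ref{cov}) for $F,G$, by the laws of total covariance and total variance.
\end{IEEEproof}

\begin{Theo}\label{thm:markov}
For a finite-alphabet memoryless source, every code with rates $\mathbf r$ and distortions $\bm\Delta$ satisfies
\begin{equation}
\mathbf r\in\mathcal F(\mathcal S_{\mathrm{out},1}\cap\mathcal S_{\mathrm{out},3},\bm\Delta)
\end{equation}
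Consequently, if $\mathbf R\in\mathcal R(\mathbf D)$, then for every $\epsilon>0$,
\begin{equation}
\mathbf R+\bm\epsilon\in\mathcal F(\mathcal S_{\mathrm{out},1}\cap\mathcal S_{\mathrm{out},3},\mathbf D+\bm\epsilon)\label{slack}
\end{equation}
\end{Theo}
\begin{IEEEproof}
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $S^n$, and set
\begin{equation}
S=S_T,\quad Q=(T,S^{T-1}),\quad X_1=W,\quad X_2=Z
\end{equation}
The source is memoryless, so $S$ has law $p$ and is independent of $Q$.
\begin{enumerate}
\item Fix $Q=(t,s^{t-1})$. Then $X_1$ is a function of $U_t$ and $(U_{t+1},\dots,U_n)$, and the latter is independent of $S_t$. This gives the first chain in (\ref{short}); the second is symmetric. Now condition further on $U_t$, on $V_t$, on both, or on neither. In each case the pairs $(U_j,V_j)$ remain independent, and each of them either has law $p$ or has a constant entry, in which case its $\lambda_2$ is zero. Lemma~\ref{lem:wit} with $\rho=\lambda_2(\tilde P_{UV})$ yields (\ref{c1})--(\ref{c4}).
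\item By the chain rule,
\begin{align}
nI(S;X_1|X_2,Q)&=I(S^n;W|Z)\le\log M_1\nonumber\\
nI(S;X_2|X_1,Q)&=I(S^n;Z|W)\le\log M_2\nonumber\\
nI(S;X_1,X_2|Q)&=I(S^n;W,Z)\le\log(M_1M_2)\nonumber
\end{align}
\item The symbol $\hat S_T$ is a function of $(X_1,X_2,Q)$ and has expected distortion $\bm\Delta$.
\end{enumerate}
Finally, (\ref{slack}) follows because raising the rates or the distortion levels preserves the conditions that define $\mathcal F$.
\end{IEEEproof}

The remark in \cite{KU06} is stated without $\epsilon$, although the converse argument there also ends at distortion $\mathbf D+\bm\epsilon$. Removing the slack from (\ref{slack}) would require a further limiting argument over auxiliary alphabets of unbounded size, and we do not supply one. Theorem~\ref{thm:main} has no such slack, because the limit in Lemma~\ref{lem:co} is taken on a fixed alphabet.

\section{Conclusion}
For finite-alphabet memoryless sources, the single-letter outer bound of Kang and Ulukus follows from Shannon's converse and one time-sharing choice, and it coincides with the cooperative bound. The singular value constraints can therefore add information only in combination with other constraints, such as the Markov chains of Tung and Housewright. That combined bound follows, up to an arbitrarily small slack, from the chain rule and Witsenhausen's lemma.

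\end{document}
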